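\documentclass{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm,indentfirst,natbib}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Cl}{\mathcal{C}_n(\omega)}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{question}{Question}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\allowdisplaybreaks

\begin{document}

\title{Sharp smoothness thresholds for moment inequalities\\ between direct and inverse stochastic dominance on an interval}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Stochastic dominance of degree $n$ constrains ordinary moments, while inverse stochastic dominance constrains expected sample minima. We determine how far each family of inequalities extends to the other order for the following classes of distributions. Let $n\ge 3$, and let $X$ range over the variables with a positive density on $[0,1]$ whose derivative of order $n-3$ has modulus of continuity $O(\omega)$, with $\omega$ concave. Every $Y$ that strictly dominates such an $X$ at degree $n$ has a larger expected minimum for infinitely many sample sizes if and only if
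$$\int_0^1\Big(\frac{t}{\omega(t)}\Big)^{1/(n-2)}\frac{\mathrm{d}t}{t}=\infty .$$
The same holds for all large sample sizes if and only if $\omega(t)=O(t\log^{n-2}(1/t))$, and inverse dominance of some degree always follows if and only if $\omega(t)=O(t)$. When the integral converges, we construct two distributions in the class that the two orders of degree $n$ rank strictly in opposite directions, although their first $n-1$ moments of both kinds agree.

\medskip
\noindent\textbf{MSC2020 subject classification}: 60E15, 62G30, 91B06
\end{abstract}

\section{Introduction}

Dominance rules allow one to rank risks or income distributions without fixing a particular preference; see the books by \citet{MS02} and \citet{SS07}. Beyond the second degree there are two competing hierarchies. The \emph{$n$-th degree stochastic dominance} ($n$-SD), written $X\le_nY$, compares iterated integrals of distribution functions and belongs to expected utility theory. The \emph{$n$-th degree inverse stochastic dominance} ($n$-ISD) of \citet{MS89}, written $X\le_n^-Y$, compares iterated integrals of quantile functions and belongs to rank-dependent theory. Both are meant to give priority to the worst outcomes.

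Each hierarchy has its own moment inequalities. Those for $n$-SD concern ordinary moments \citep{Fish80,Obr84}. Those for $n$-ISD concern $\mu^X_{1:k}$, the expected minimum of $k$ independent copies of $X$ \citep{MS89,DC10}. Recently \citet{GZH26} placed the two families side by side and developed inequalities of Fishburn's type for the second one. This raises the question whether their necessary conditions can be extended across the two orders. Does $n$-SD say anything about the numbers $\mu_{1:k}$, and does $n$-ISD say anything about ordinary moments?

The closest earlier results show that the hierarchies differ. \citet{SF87} gave an example of non-equivalence, and the third degree is examined further by \citet{Zoli02} and \citet{LP09}. \citet{Aab00} noted that whether a rank-dependent index respects the principle of diminishing transfers depends on the shape of the distribution. The characterizations in \citet{ELS20} and \citet{WW25} imply that for no fixed $k\ge2$ is $\mu_{1:k}$ monotone with respect to $3$-SD. These results do not say what happens to a fixed pair as $k\to\infty$. Nor do they decide whether there can be a \emph{reversal}, that is, a pair with $X<_nY$ and $Y<_n^-X$. There is none among finitely supported distributions, because the direction of either order is then fixed by the first interval on which the distribution functions differ. We know of no earlier example of a reversal.

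We show that, for positive densities on a compact interval, the answers are governed by smoothness. Let $n\ge3$, let $\omega$ be a concave modulus of continuity, and let $\Cl$ consist of the variables with a positive density on $[0,1]$ whose derivative of order $n-3$ has modulus $O(\omega)$. Consider three successively weaker conditions, the first two as $t\downarrow 0$:
$$
\text{(C1)}\ \ \omega(t)=O(t),\qquad
\text{(C2)}\ \ \omega(t)=O\Big(t\log^{n-2}\frac1t\Big),\qquad
\text{(C3)}\ \ \int_0^1\Big(\frac{t}{\omega(t)}\Big)^{\frac1{n-2}}\frac{\mathrm{d}t}{t}=\infty .
$$
Our results are the following.

\begin{itemize}
\item[1.] Let $X\in\Cl$ and $X<_nY$, with no smoothness required of $Y$. Under (C1), $X<_N^-Y$ for some $N$. Under (C2), $\mu^X_{1:k}<\mu^Y_{1:k}$ for all large $k$. Under (C3), this inequality holds for infinitely many $k$ (Theorem \ref{th-direct}). Dually, for nonnegative $Y$, the relation $Y<_n^-X$ yields inequalities between lower partial moments (Theorem \ref{th-dual}).

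\item[2.] Each condition is necessary for its conclusion to hold throughout $\Cl$, even when $Y$ is uniform (Theorem \ref{th-sharp}). In particular, when (C3) fails, $X<_nY$ is compatible with $\mu^X_{1:k}>\mu^Y_{1:k}$ for every $k\ge2$.

\item[3.] A reversal of degree $n$ exists in $\Cl$ if and only if (C3) fails. It can then be chosen with $\E[X^k]=\E[Y^k]$ and $\mu^X_{1:k}=\mu^Y_{1:k}$ for $k=1,\dots,n-1$. If the two orders have different degrees, the smaller degree sets the threshold (Theorem \ref{th-reversal}).
\end{itemize}

\noindent For instance, among positive densities on $[0,1]$ with modulus $O(t\log^\alpha(1/t))$, $\alpha\ge0$, the two third-degree orders can contradict each other exactly when $\alpha>1$.

Some ideas in the proofs come from analysis. For $n=3$, (C3) is the uniqueness condition of \citet{Osg98} for ordinary differential equations. Smoothing a coefficient on a scale tied to a large parameter is a device of \citet{CDS79}, and the dyadic summation in Section \ref{sect-3} resembles arguments for quasi-analyticity. The counterexamples exploit the quadratic effect of fast oscillations, in the spirit of \citet{Nash54}.

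Section \ref{sect-2} fixes notation. Section \ref{sect-3} proves the moment inequalities, and Section \ref{sect-4} shows that they are optimal. The construction with matching moments is given in Appendix \ref{sect-app}.

\section{Preliminaries}\label{sect-2}

\subsection{The $n$-SD and the $n$-ISD}

Write $Ig(x)=\int_{-\infty}^xg(t)\dd t$. Let $F_X$ be the distribution function of $X$, and let $F_X^{-1}$ be its quantile function, set equal to zero outside $(0,1)$. Put $F_X^{[n]}=I^{n-1}F_X$ and $F_X^{[-n]}=I^{n-1}F_X^{-1}$. For $X,Y\in L^{n-1}$, the relation $X\le_nY$ means $F_X^{[n]}\ge F_Y^{[n]}$ on $\R$. For $X,Y\in L^1$, the relation $X\le_n^-Y$ means $F_X^{[-n]}\le F_Y^{[-n]}$ on $(0,1)$. The strict relations $<_n$ and $<_n^-$ require in addition that the two laws differ. By integration, the defining inequalities pass from degree $n$ to degree $n+1$.

For $k\ge1$ we have the standard identities \citep[see][Sections 2 and 3]{GZH26}
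\begin{equation}\label{eq-basic}
k!\,F_X^{[k+1]}(x)=\E[(x-X)_+^k],\qquad k!\,F_X^{[-k-1]}(1)=\mu^X_{1:k}.
\end{equation}
Integrating the continuous, nonnegative and nonzero function $F_Y^{[-n]}-F_X^{[-n]}$ over $(0,1)$ therefore gives, for $n\ge2$,
\begin{equation}\label{eq-strict}
X<_n^-Y\quad\Longrightarrow\quad\mu^X_{1:k}<\mu^Y_{1:k}\ \text{ for all }k\ge n.
\end{equation}
(Theorem 3.8(i) of \citet{GZH26} is printed with the opposite sign at $k=n$. We use only \eqref{eq-strict}.)

From now on $n\ge3$ is fixed, and $U$ is uniform on $[0,1]$. With a pair $(X,Y)$ of variables taking values in $[0,1]$ we associate the functions
$$
h=F_X-F_Y,\qquad d=F_X^{-1}-F_Y^{-1},\qquad G=I^{n-1}h,\qquad K=I^{n-1}d
$$
on $\R$. Thus $X\le_nY$ means $G\ge0$ on $\R$, and $Y\le_n^-X$ means $K\ge0$ on $[0,1]$. We also put
$$
\Delta_k(p)=\int_0^1\big[(p-F_X(x))_+^k-(p-F_Y(x))_+^k\big]\dd x,\qquad p\in\R,\ k\ge1.
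$$
Fubini's theorem gives $\Delta_1=Id$ and $\Delta_{k+1}=(k+1)I\Delta_k$. Hence
\begin{equation}\label{eq-Delta}
\Delta_k=k!\big(F_X^{[-k-1]}-F_Y^{[-k-1]}\big),\qquad K=\frac{\Delta_{n-1}}{(n-1)!},\qquad \Delta_k(1)=\mu^X_{1:k}-\mu^Y_{1:k}.
\end{equation}

\subsection{The classes $\Cl$}

A \emph{modulus} is a continuous, nondecreasing, concave function $\omega$ on $[0,\infty)$ with $\omega(0)=0$, normalized by $\omega(1)=1$. We write $X\in\Cl$ if $X$ takes values in $[0,1]$ and has a density $f\in C^{n-3}[0,1]$ such that $\min_{[0,1]}f>0$ and, for some constant $C$,
$$|f^{(n-3)}(x)-f^{(n-3)}(y)|\le C\,\omega(|x-y|),\qquad x,y\in[0,1].$$
Define
$$\lambda(t)=\Big(\frac{\omega(t)}t\Big)^{1/(n-2)},\qquad\lambda_j=\lambda(2^{-j}).$$
By concavity $\lambda$ is nonincreasing. For $t\in(0,1]$ we have $t\le\omega(t)\le1$ and $1\le\lambda(t)\le1/t$. The three conditions of the introduction take the form
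$$
\text{(C1)}\iff\sup_{j\ge1}\lambda_j<\infty,\qquad
\text{(C2)}\iff\sup_{j\ge1}\frac{\lambda_j}j<\infty,\qquad
\text{(C3)}\iff\sum_{j\ge1}\frac1{\lambda_j}=\infty .
$$
They are distinct: a modulus of order $t\,[\log(1/t)\log\log(1/t)]^{n-2}$ satisfies (C3) but not (C2). The H\"older moduli $t^\alpha$, $0<\alpha<1$, satisfy none of them.

For $W$ with values in $[0,1]$, put $W^\dagger=F_W(U)$. This operation exchanges the two orders.

\begin{lemma}\label{le-dual}
Passing from $(X,Y)$ to $(X^\dagger,Y^\dagger)$ exchanges $G$ and $K$, and the function $\Delta_k$ of the new pair is $x\mapsto\E[(x-X)_+^k]-\E[(x-Y)_+^k]$. Moreover, $X^{\dagger\dagger}$ has the law of $X$, and $X\in\Cl$ implies $X^\dagger\in\Cl$.
\end{lemma}

\begin{proof}
Almost everywhere on $(0,1)$, the distribution function of $W^\dagger$ is $F_W^{-1}$ and its quantile function is $F_W$. This gives all assertions but the last. If $X\in\Cl$ and $Q=F_X^{-1}$, then $X^\dagger$ has the positive density $Q'=1/(f\circ Q)$. Its derivative of order $n-3$ is a polynomial in $1/(f\circ Q)$ and the functions $f^{(i)}\circ Q$, $i\le n-3$. Each of these is bounded and has modulus $O(\omega)$, because $Q$ is Lipschitz and $\omega(Lt)\le L\omega(t)$ for $L\ge1$.
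\end{proof}

\section{Moment inequalities across the two orders}\label{sect-3}

We begin with an example showing that smoothness alone, without further restrictions such as those in the definition of $\Cl$, gives no inequalities of the desired kind.

\begin{example}\label{ex-smooth}
($X<_3Y$ and $Y<_3^-X$ with $C^\infty$ densities on $\R$)\ \
Let $\PP(W=-2)=1/5$, $\PP(W=1/2)=4/5$ and $\PP(V=\pm1)=1/2$. The difference $\E[(x-W)_+^2]-\E[(x-V)_+^2]$ vanishes outside $[-2,1]$. On $[-2,-1]$, $[-1,1/2]$ and $[1/2,1]$ it equals, respectively,
$$\tfrac15(x+2)^2,\qquad\tfrac15(x+2)^2-\tfrac12(x+1)^2,\qquad\tfrac12(x-1)^2 .$$
Hence $W<_3V$. Let $\xi$ have a $C^\infty$ density supported in $[-\delta,\delta]$, where $\delta=1/300$, and let $\PP(Z=-4j)=q_j=\frac13(\frac23)^j$ for $j\ge0$. With all variables independent, put $X=W+\xi+Z$ and $Y=V+\xi+Z$. Conditioning on $\xi+Z$ in \eqref{eq-basic} shows that $X\le_3Y$.

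The function $F_W^{-1}-F_V^{-1}$ equals $-1$, $3/2$ and $-1/2$ on $(0,1/5)$, $(1/5,1/2)$ and $(1/2,1)$. Its second integral has minimum $-1/30$ and takes the value $1/20$ at $1$. Adding $\xi$ moves quantiles by at most $\delta$. So $D=F_{W+\xi}^{[-3]}-F_{V+\xi}^{[-3]}$ satisfies $D\ge-1/30-\delta$ and $D(1)\ge1/20-\delta$, and $D'(1)=0$ since the means agree. The event $\{Z=-4j\}$ occupies the same interval of ranks for $X$ and for $Y$. If $p$ has relative position $u\in[0,1]$ in that interval, then
$$
F_X^{[-3]}(p)-F_Y^{[-3]}(p)=q_j^2D(u)+D(1)\sum_{i>j}q_i^2\ge q_j^2\Big[-\frac1{30}-\delta+\frac45\Big(\frac1{20}-\delta\Big)\Big]>0 .
$$
Thus $Y<_3^-X$ and $X<_3Y$.
\end{example}

The next lemma and proposition are proved under the hypothesis
\begin{equation}\label{eq-H}
X\in\Cl,\quad 0\le Y\le1,\quad F_X\ne F_Y,\quad G\ge0\ \text{on }[0,1].
\end{equation}
We write $F=F_X$ and $f=F'$. The lemma says that a high power of $(p-F)_+$ is almost a marginal utility for $n$-SD.

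\begin{lemma}\label{le-test}
Assume \eqref{eq-H}. There are constants $C_0\ge n$ and $C_1>0$, depending only on $X$, $n$ and $\omega$, such that for all $p,\ell\in(0,1]$ and all integers $k\ge C_0\lambda(\ell)$,
$$\int_0^1(p-F)_+^k\,h\dd x\ge-C_1k\,\omega(\ell)\int_0^1(p-F)_+^k\,|h|\dd x .$$
\end{lemma}

\begin{proof}
Extend $f$ to a $C^{n-3}$ function on $\R$ by keeping $f^{(n-3)}$ constant on each side of $[0,1]$. Let $f_\ell$ be its convolution with a fixed smooth, compactly supported probability density, rescaled to $[-\ell,\ell]$. On $[0,1]$ we have, with $C$ independent of $\ell$,
\begin{equation}\label{eq-moll}
|f_\ell-f|\le C\omega(\ell)f,\qquad|f_\ell^{(i)}|\le C\ \ (i\le n-3),\qquad|f_\ell^{(n-2)}|\le C\frac{\omega(\ell)}\ell=C\lambda(\ell)^{n-2}.
\end{equation}
The first bound uses $\min f>0$ and, when $n>3$, the inequality $\ell\le\omega(\ell)$. The last one holds because the derivative of the kernel has integral zero.

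Put $\theta=C\omega(\ell)$ and $C_1=2C$. If $k\theta>1$, the assertion is trivial, so let $k\theta\le1$. Then $\theta\le1/3$ and $f_\ell\ge\frac12\min f$. Let $b\in(0,1]$ solve $F(b)=p$, and on $[0,b]$ set
$$S(x)=p-F(x)=\int_x^bf\dd t,\qquad T(x)=\int_x^bf_\ell\dd t .$$
Since $|T-S|\le\theta S$ and $k\theta\le1$, we have $0\le T\le2$ and
\begin{equation}\label{eq-TS}
|T^k-S^k|\le2k\theta S^k .
\end{equation}
Write $(k)_j=k(k-1)\cdots(k-j+1)$. By the chain rule,
$$
(-1)^{n-1}(T^k)^{(n-1)}=(k)_{n-1}T^{k-n+1}f_\ell^{\,n-1}+\sum_{j=2}^{n-2}(k)_jT^{k-j}R_j+(-1)^nkT^{k-1}f_\ell^{(n-2)},
$$
where each $R_j$ is a fixed polynomial in $f_\ell,\dots,f_\ell^{(n-3)}$. By \eqref{eq-moll}, for $k\ge n$ the right side is at least
$$T^{k-n+1}\big[c'k^{n-1}-C'k^{n-2}-C'k\lambda(\ell)^{n-2}\big],$$
with $c',C'>0$ independent of $k$, $\ell$, $p$ and $Y$. As $\lambda(\ell)\ge1$, this is nonnegative for $k\ge C_0\lambda(\ell)$ once $C_0$ is large enough.

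The functions $Ih,\dots,I^{n-1}h$ vanish at $0$, and $T^k$ vanishes at $b$ together with its first $n-2$ derivatives. Integrating by parts $n-1$ times, we obtain
$$\int_0^bT^kh\dd x=\int_0^b(-1)^{n-1}(T^k)^{(n-1)}\,G\dd x\ge0 .$$
Together with \eqref{eq-TS}, this proves the lemma.
\end{proof}

\begin{proposition}\label{pr-core}
Assume \eqref{eq-H}.
\begin{itemize}
\item[{\rm(i)}] Under {\rm(C1)}, there is $k_0$, independent of $Y$, such that $\Delta_k\le0$ on $[0,1]$ for all $k\ge k_0$.
\item[{\rm(ii)}] Under {\rm(C2)}, $\Delta_k(1)<0$ for all sufficiently large $k$.
\item[{\rm(iii)}] Under {\rm(C3)}, $\Delta_k(1)<0$ for infinitely many $k$.
\end{itemize}
\end{proposition}

\begin{proof}
(i) Fix $k\ge C_0\sup_{\ell\le1}\lambda(\ell)$ and let $\ell\downarrow0$ in Lemma \ref{le-test}. Since $p-F_Y=p-F+h$, convexity gives
$$-\Delta_{k+1}(p)\ge(k+1)\int_0^1(p-F)_+^kh\dd x\ge0 .$$

For the other two parts we keep the quadratic term. Let $S=1-F$, and for real $t>0$ put
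$$B_t=\int_0^1S^t|h|\dd x>0,\qquad\beta_t=\frac1t\log_2B_t .$$
As $t\to\infty$, $B_t^{1/t}$ converges to the essential supremum of $S$ under the measure $|h|\dd x$, which lies in $(0,1]$. Hence $\beta_t$ has a finite limit. For $u,v\in[0,1]$,
$$v^{k+1}-u^{k+1}-(k+1)u^k(v-u)=(v-u)^2\sum_{j=0}^{k-1}(j+1)u^jv^{k-1-j}\ge ku^k(v-u)^2 .$$
Take $u=S$ and $v=S+h$ and integrate. If $k\ge C_0\lambda(\ell)$, then Lemma \ref{le-test} and the Cauchy--Schwarz inequality give
$$-\Delta_{k+1}(1)\ge(k+1)\int_0^1S^kh\dd x+k\int_0^1S^kh^2\dd x\ge-C_1k(k+1)\,\omega(\ell)B_k+kB_{k/2}^2 .$$

Suppose that $k\ge C_0\lambda_1$ and $\Delta_{k+1}(1)\ge0$. Since $\omega(\ell)=\ell\lambda(\ell)^{n-2}\le\ell k^{n-2}$, it follows that
$$B_{k/2}^2\le2C_1k^{n-1}\ell\,B_k\qquad\text{whenever }C_0\lambda(\ell)\le k .$$
Let $\nu(k)$ be the number of $j\ge1$ with $C_0\lambda_j\le k$. The last display shows that $\nu(k)$ is finite. Choosing $\ell=2^{-\nu(k)}$, taking logarithms and dividing by $k$, we get
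\begin{equation}\label{eq-key}
\frac{\nu(k)}k\le\beta_k-\beta_{k/2}+\frac{\log_2(2C_1k^{n-1})}k .
\end{equation}

(ii) Under (C2), $\liminf_k\nu(k)/k>0$, while the right side of \eqref{eq-key} tends to zero. So $\Delta_{k+1}(1)\ge0$ for only finitely many $k$.

(iii) If the assertion fails, \eqref{eq-key} holds for $k=2^i$ and all $i\ge i_0$, for some $i_0$. The differences of the $\beta$'s telescope, so the right sides have a finite sum. The sum of the left sides is
$$
\sum_{j\ge1}\ \sum_{i\ge i_0:\ 2^i\ge C_0\lambda_j}2^{-i}\ \ge\ \sum_{j\ge1}\min\Big\{2^{-i_0},\frac1{2C_0\lambda_j}\Big\},
$$
which is infinite under (C3). This contradiction completes the proof.
\end{proof}

\begin{theorem}\label{th-direct}
Let $n\ge3$, $X\in\Cl$ and $Y\in L^{n-1}$, and suppose that $X<_nY$.
\begin{itemize}
\item[{\rm(i)}] Under {\rm(C1)}, $X<_N^-Y$ for some $N$ that does not depend on $Y$.
\item[{\rm(ii)}] Under {\rm(C2)}, $\mu^X_{1:k}<\mu^Y_{1:k}$ for all sufficiently large $k$.
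\item[{\rm(iii)}] Under {\rm(C3)}, $\mu^X_{1:k}<\mu^Y_{1:k}$ for infinitely many $k$.
\end{itemize}
\end{theorem}

\begin{proof}
From $F_Y^{[n]}(0)\le F_X^{[n]}(0)=0$ we get $Y\ge0$ almost surely. Put $Y'=\min\{Y,1\}$. Then $F_{Y'}^{[n]}=F_Y^{[n]}$ on $[0,1]$. The law of $Y'$ differs from that of $X$, for otherwise $\PP(Y\ge1)=0$ and $Y$ itself would have the law of $X$. So $(X,Y')$ satisfies \eqref{eq-H}. Now apply Proposition \ref{pr-core} and \eqref{eq-Delta}, and use $F_{Y'}^{-1}\le F_Y^{-1}$.
\end{proof}

\begin{theorem}\label{th-dual}
Let $n\ge3$ and $X\in\Cl$, let $Y\in L^1$ be nonnegative, and suppose that $Y<_n^-X$.
\begin{itemize}
\item[{\rm(i)}] Under {\rm(C1)}, there is $k_0$, independent of $Y$, such that $\E[(x-X)_+^k]\le\E[(x-Y)_+^k]$ for all $x\in[0,1]$ and $k\ge k_0$.
\item[{\rm(ii)}] Under {\rm(C2)}, $\E[(1-X)^k]<\E[(1-Y)_+^k]$ for all sufficiently large $k$.
\item[{\rm(iii)}] Under {\rm(C3)}, $\E[(1-X)^k]<\E[(1-Y)_+^k]$ for infinitely many $k$.
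\end{itemize}
\end{theorem}

\begin{proof}
Replacing $Y$ by $\min\{Y,1\}$ preserves $Y<_n^-X$, as in the previous proof, and does not change the moments in the statement. By Lemma \ref{le-dual}, the pair $(X^\dagger,Y^\dagger)$ then satisfies \eqref{eq-H}, and Proposition \ref{pr-core} gives the result.
\end{proof}

\section{Sharpness and reversal of the two orders}\label{sect-4}

None of the three conditions can be weakened.

\begin{theorem}\label{th-sharp}
Let $n\ge3$. In each of the following cases there is $X\in\Cl$ with $X<_nU$ and $\E[X^k]=\E[U^k]$ for $k=1,\dots,n-1$ that has the stated property.
\begin{itemize}
\item[{\rm(i)}] If {\rm(C1)} fails: $X\le_N^-U$ holds for no $N$.
\item[{\rm(ii)}] If {\rm(C2)} fails: $\mu^X_{1:k}>\mu^U_{1:k}$ for infinitely many $k$.
\item[{\rm(iii)}] If {\rm(C3)} fails: $U<_n^-X$, and $\mu^X_{1:k}>\mu^U_{1:k}$ for every $k\ge2$.
\end{itemize}
\end{theorem}

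By Lemma \ref{le-dual}, the pairs $(X^\dagger,U)$ show that the conditions in Theorem \ref{th-dual} are necessary as well.

All three examples are built from one profile. Fix a nonzero $C^\infty$ function $\varphi\ge0$ with support in $(0,1)$ and $|\varphi^{(i)}|\le1/2$ for $0\le i\le2n-2$. Define $\kappa\in(0,1)$, $M>1$ and $A(\ell)$ by
$$
\kappa=\int_0^1(\varphi^{(n-1)})^2\dd x,\qquad\kappa M^{n-2}=2\,(n-3)!\,4^{2n-2},\qquad A(\ell)=\ell^{2n-3}\omega(\ell)=\ell^{2n-2}\lambda(\ell)^{n-2}.
$$
Given a nonempty, at most countable family of intervals $[c,c+\ell]\subset[0,1]$ with disjoint interiors, called \emph{cells}, put
\begin{equation}\label{eq-cells}
g(x)=\sum_{\text{cells}}A(\ell)\,\varphi\Big(\frac{x-c}\ell\Big),\qquad F_X(x)=x+g^{(n-1)}(x),\quad x\in[0,1].
\end{equation}

\begin{lemma}\label{le-cells}
Formula \eqref{eq-cells} defines a variable $X\in\Cl$, and $F_X$ maps each cell onto itself. The pair $(X,U)$ has $G=g$. In particular, $X<_nU$ and the first $n-1$ moments of $X$ and $U$ agree. On a cell $J$ of length $\ell$,
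\begin{equation}\label{eq-cell}
0\le G\le A(\ell),\qquad\frac1\ell\int_Jh^2\dd x=\kappa A(\ell)\lambda(\ell)^{n-2}.
\end{equation}
\end{lemma}

\begin{proof}
For $i\le2n-2$, the $i$th derivative of a term of $g$ is bounded by $\frac12\ell^{2n-3-i}\omega(\ell)$. The supports are disjoint and the lengths are summable. So the series converges in $C^{2n-3}(\R)$, and $|g^{(n)}|\le1/2$. Thus $F_X$ has a density between $1/2$ and $3/2$, and it fixes $0$, $1$ and the endpoints of every cell.

The derivative of order $2n-3$ of one term changes between $x$ and $y$ by at most
$$\omega(\ell)\min\{1,|x-y|/\ell\}\le\omega(|x-y|),$$
and at most two terms contribute for given $x$ and $y$. Hence $X\in\Cl$. Since $g$ vanishes on $(-\infty,0]$, we have $G=g\ge0$. Since it vanishes on $[1,\infty)$, the moments agree by \eqref{eq-basic}. Finally, the mean of $h^2$ over $J$ is $\kappa A(\ell)^2\ell^{-(2n-2)}$, which gives \eqref{eq-cell}.
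\end{proof}

For such a pair $(X,U)$ and $k\ge2$, split the integrand of $\Delta_k(p)$ as
\begin{equation}\label{eq-split}
(p-F_X(x))_+^k-(p-x)_+^k=-k(p-x)_+^{k-1}h(x)+\rho_k(p,x).
\end{equation}
By convexity, $\rho_k\ge0$. If $x$ belongs to a cell contained in $[0,p-\delta]$, with $\delta>0$, then so does $F_X(x)$, and Taylor's formula gives
\begin{equation}\label{eq-rho}
\rho_k(p,x)\ge\binom k2\delta^{k-2}h(x)^2 .
\end{equation}
Integrating \eqref{eq-split} with $k=n-1$ yields
\begin{equation}\label{eq-K}
K(p)=-G(p)+\frac1{(n-1)!}\int_0^1\rho_{n-1}(p,x)\dd x,\qquad p\in\R .
\end{equation}
So the two orders agree to first order in $h$. A reversal occurs when the quadratic term accumulated to the left of $p$ always outweighs $G(p)$.

For parts (i) and (ii) we need to do this only at selected values of $k$ and $p$. Suppose that $k\ge n$, $p,\ell\in(0,1]$ and $p\lambda(\ell)\ge Mk$. Then $\ell\le1/\lambda(\ell)\le p/k$. The \emph{$(k,p,\ell)$-block} consists of $\lfloor p/(k\ell)\rfloor$ consecutive cells of length $\ell$ starting at $p/k$. It lies in $[p/k,2p/k]$ and has length at least $p/(2k)$.

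\begin{lemma}\label{le-block}
If the family of cells includes the $(k,p,\ell)$-block, then the integral of \eqref{eq-split} over this block is at least $p^kA(\ell)$.
\end{lemma}

\begin{proof}
Let $J$ be the block, let $w$ be its length, and put $\Gamma=k^np^{k-n}wA(\ell)$. Integration by parts gives
$$k\int_J(p-x)^{k-1}h\dd x=(k)_n\int_J(p-x)^{k-n}G\dd x\le\Gamma .$$
Apply \eqref{eq-rho} with $\delta=p(1-2/k)$. Since $\binom k2\ge k^2/3$ and $(1-2/k)^{k-2}\ge e^{-2}$, \eqref{eq-cell} gives
$$\int_J\rho_k(p,x)\dd x\ge\frac{\kappa k^2}{3e^2}\,p^{k-2}wA(\ell)\lambda(\ell)^{n-2}\ge\frac{\kappa M^{n-2}}{3e^2}\,\Gamma\ge2\Gamma .$$
The integral is therefore at least $\Gamma$, and $\Gamma\ge\frac12k^{n-1}p^{k-n+1}A(\ell)\ge p^kA(\ell)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th-sharp}]
By Lemma \ref{le-cells}, it suffices to choose the cells. The integrand \eqref{eq-split} vanishes outside the cells and is at least $-(p-x)_+^k$ everywhere.

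(i) Here $\lambda$ is unbounded. Start from $p_n=1$. For $k\ge n$, choose $\ell_k\in(0,1]$ with $p_k\lambda(\ell_k)\ge Mk$, and set $p_{k+1}=p_k^kA(\ell_k)/k\le p_k/k$. The $(k,p_k,\ell_k)$-block lies in $[p_{k+1},p_k]$. Take the cells of all these blocks. In $\Delta_k(p_k)$, the earlier blocks contribute zero and the later ones at least $-p_{k+1}$. By Lemma \ref{le-block},
$$\Delta_k(p_k)\ge p_k^kA(\ell_k)-p_{k+1}>0,\qquad k\ge n .$$
By \eqref{eq-Delta}, $X\le_N^-U$ fails for all $N>n$, and hence for all $N$.

(ii) For indices $j_1,j_2,\dots$ put $k_i=\lfloor\lambda_{j_i}/M\rfloor$ and $a_i=A(2^{-j_i})\ge2^{-(2n-2)j_i}$. Since $\lambda_j/j$ is unbounded, the ratio $k_{i+1}/j_{i+1}$ can be made as large as we wish. So the indices can be chosen successively with $k_1\ge n$ and
$$\frac2{k_{i+1}}\le\min\Big\{\frac1{k_i},\frac{a_i}3\Big\},\qquad e^{-k_{i+1}/k_i}\le\frac{a_{i+1}}3 .$$
Take the cells of all the $(k_i,1,2^{-j_i})$-blocks, and consider $\Delta_{k_i}(1)$. The later blocks lie in $[0,a_i/3]$ and contribute at least $-a_i/3$. On the earlier blocks $x\ge1/k_{i-1}$, so $(1-x)^{k_i}\le a_i/3$ and they too contribute at least $-a_i/3$. Lemma \ref{le-block} now gives $\Delta_{k_i}(1)\ge a_i/3>0$.

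(iii) Let $w_j=2^{-j}\lceil2^jM/\lambda_j\rceil$, so that $M/\lambda_j\le w_j\le M/\lambda_j+2^{-j}$. Since (C3) fails, the sums $x_j=\sum_{i\ge j}w_i$ are finite and decrease to zero. Choose $j_0$ with $x_{j_0}\le1$. For each $j\ge j_0$, divide $J_j=[x_{j+1},x_j]$ into cells of length $2^{-j}$.

Write $A_j=A(2^{-j})$. As $\lambda_j$ is nondecreasing, $A_j\le4^{2n-2}A_{j+2}$. If $p\in J_j$, then $J_{j+2}\subset[0,p-w_{j+1}]$. By \eqref{eq-cell}, \eqref{eq-rho} and \eqref{eq-K},
$$
K(p)\ge-A_j+\frac{\kappa\,w_{j+1}^{n-3}\,w_{j+2}\,\lambda_{j+2}^{n-2}}{2\,(n-3)!}A_{j+2}\ge-A_j+\frac{\kappa M^{n-2}}{2\,(n-3)!}A_{j+2}\ge0 .
$$
For every other $p\in\R$ we have $G(p)=0$, so $K(p)\ge0$ by \eqref{eq-K}. Thus $K\ge0$ on $\R$, and $U<_n^-X$.

For $k\ge n$, the inequality $\mu^X_{1:k}>\mu^U_{1:k}$ follows from \eqref{eq-strict}. For $2\le k\le n-1$, the linear term in \eqref{eq-split} with $p=1$ has integral zero. Hence $\Delta_k(1)=\int_0^1\rho_k(1,x)\dd x$, which is positive by strict convexity.
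\end{proof}

The inequalities of \citet{Fish80} and \citet{GZH26} concern pairs whose lower moments agree. The next theorem shows that agreement of the first $n-1$ moments of both kinds does not move the threshold for a reversal.

\begin{theorem}\label{th-reversal}
Let $m,m'\ge3$ and $n=\min\{m,m'\}$, and let $\omega$ be a modulus. The following statements are equivalent.
\begin{itemize}
\item[{\rm(a)}] $\displaystyle\int_0^1\Big(\frac t{\omega(t)}\Big)^{1/(n-2)}\frac{\mathrm{d}t}t<\infty$.
\item[{\rm(b)}] There are $X\in\Cl$ and $Y\in L^{m-1}$ such that $X<_mY$ and $Y<_{m'}^-X$.
\item[{\rm(c)}] There are $X,Y\in\Cl$ such that $X<_nY$, $Y<_n^-X$, and
$$\E[X^k]=\E[Y^k],\qquad\mu^X_{1:k}=\mu^Y_{1:k},\qquad k=1,\dots,n-1 .$$
\end{itemize}
\end{theorem}

\begin{proof}
Clearly (c) implies (b). That (a) implies (c) is proved in Appendix \ref{sect-app}. Suppose now that (b) holds and (a) fails, so that (C3) is satisfied. If $m=n$, Theorem \ref{th-direct}(iii) contradicts \eqref{eq-strict} applied to $Y<_{m'}^-X$. If $m'=n$, note that $X<_mY$ gives $Y\ge0$ and, by \eqref{eq-basic}, $\E[(1-X)^k]\ge\E[(1-Y)_+^k]$ for all $k\ge m-1$. This contradicts Theorem \ref{th-dual}(iii).
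\end{proof}

The inverse dominance in (c) is the strong $n$-ISD of \citet{DC10}. The number $n-1$ in (c) is maximal for both kinds of moments: the $n$th ordinary moments differ by the theorem of Fishburn and O'Brien \citep[Theorem 2.2]{GZH26}, and $\mu^X_{1:n}>\mu^Y_{1:n}$ by \eqref{eq-strict}.

Example \ref{ex-smooth} and Theorem \ref{th-reversal} suggest the following problem.

\begin{question}
Can two log-concave densities on $\R$ form a reversal, and if so, what is the least degree at which this happens?
\end{question}

\appendix

\section{Proof that (a) implies (c) in Theorem \ref{th-reversal}}\label{sect-app}

Put $r=n-2$. We insert small copies of $r+1$ pairs $(X_i,Y_i)$, $0\le i\le r$, into the uniform distribution so that the resulting function $K$ approximates a B-spline. The functions of the $i$th pair are denoted by $h_i$, $d_i$, $G_i$ and $K_i$.

\medskip\noindent\emph{Step 1: the pairs.}
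Each pair will have $G_i\ge0$, with $G_i=0$ outside $[0,1]$. On $[1,\infty)$, $K_i$ will coincide with a polynomial $P_i$ of degree $r-1$ whose leading coefficient $\gamma_i$ has sign $(-1)^i$.

For even $i<r$, take the pair $(X_0,U)$ constructed in the proof of Theorem \ref{th-sharp}(iii), for which $K_0\ge0$ on $\R$. For $p\ge1$, the binomial theorem and \eqref{eq-K} give
$$K_0(p)=\frac1{(n-1)!}\sum_{j=2}^{n-1}\binom{n-1}j\int_0^1(p-x)^{n-1-j}(-h_0(x))^j\dd x .$$
This is a polynomial of degree $r-1$, with $\gamma_0=\int_0^1h_0^2\dd x\,/\,(2(n-3)!)>0$.

For odd $i<r$, take $X_i=U$ and $F_{Y_i}(x)=x-\varphi^{(n-1)}(x)$. Then $G_i=\varphi$, and the same expansion gives $\gamma_i=-\kappa/(2(n-3)!)<0$.

For $i=r$, take $(1-X_0,U)$ if $n$ is even and $(U,1-X_0)$ if $n$ is odd. In both cases
$$h_r(x)=(-1)^{n-1}h_0(1-x),\qquad d_r(p)=(-1)^{n-1}d_0(1-p).$$
It follows that
$$G_r(x)=G_0(1-x),\qquad K_r(p)=K_0(1-p)-P_0(1-p),$$
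since the right sides have the correct derivatives of order $n-1$ and vanish on $(-\infty,0]$. Hence $P_r(p)=-P_0(1-p)$, $\gamma_r=(-1)^r\gamma_0$, and
\begin{equation}\label{eq-last}
K_r(p)-P_r(p)=K_0(1-p)\ge0,\qquad p\in\R .
\end{equation}

\medskip\noindent\emph{Step 2: insertion.}
Let $c_i=i/(r+1)$ and $\sigma_i=s_i\eta$, where $s_i,\eta>0$ and $\sigma_i<1/(r+1)$. On $[c_i,c_i+\sigma_i]$ put
$$F_X(x)=c_i+\sigma_iF_{X_i}\Big(\frac{x-c_i}{\sigma_i}\Big),$$
and put $F_X(x)=x$ elsewhere in $[0,1]$. Define $F_Y$ in the same way from the $Y_i$. By the proof of Lemma \ref{le-cells}, each density of $X_i$ or $Y_i$, minus one, extends by zero to a $C^{n-3}$ function on $\R$ whose highest derivative has modulus $O(\omega)$. Rescaling preserves this property, so $X,Y\in\Cl$.

The quantile functions of $X$ and $Y$ are given by the same insertion formula. Therefore
\begin{equation}\label{eq-sum}
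G(x)=\sum_{i=0}^r\sigma_i^nG_i\Big(\frac{x-c_i}{\sigma_i}\Big),\qquad K(p)=\sum_{i=0}^r\sigma_i^nK_i\Big(\frac{p-c_i}{\sigma_i}\Big).
\end{equation}
The function $G$ is nonnegative, is not identically zero, and vanishes on $[1,\infty)$. Hence $X<_nY$, and the first $n-1$ ordinary moments agree.

\medskip\noindent\emph{Step 3: the widths.}
Consider the following element of the $r$-dimensional space of polynomials in $p$ of degree less than $r$:
$$\Pi(s,\eta)=\eta^{-3}\sum_{i=0}^r\sigma_i^nP_i\Big(\frac{p-c_i}{\sigma_i}\Big).$$
Since $n-(r-1)=3$, its coefficients are polynomials in $(s_0,\dots,s_r,\eta)$, and
$$\Pi(s,0)=\sum_{i=0}^r\gamma_is_i^3(p-c_i)^{r-1}.$$
Define $s_i^*>0$ by $\gamma_i(s_i^*)^3=(-1)^i\binom ri$. Then $\Pi(s^*,0)=0$, because it is an $r$th difference of a polynomial of degree $r-1$. The partial derivatives of $\Pi$ in $s_1,\dots,s_r$ at $(s^*,0)$ are nonzero multiples of the polynomials $(p-c_i)^{r-1}$, $1\le i\le r$, which form a basis. By the implicit function theorem, for small $\eta>0$ there is $s(\eta)$ with $\Pi(s(\eta),\eta)=0$, and $s(\eta)\to s^*$ as $\eta\to0$. We use these widths.

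\medskip\noindent\emph{Step 4: the sign of $K$.}
For $p\le c_1$, only the term $i=0$ of $K$ in \eqref{eq-sum} can be nonzero, so $K(p)\ge0$. For $p\ge c_{r-1}+\sigma_{r-1}$, each term with $i<r$ equals its polynomial. Then $\Pi=0$ and \eqref{eq-last} give
\begin{equation}\label{eq-end}
K(p)=\sigma_r^nK_0\Big(1-\frac{p-c_r}{\sigma_r}\Big)\ge0 .
\end{equation}
If $r=1$, these two ranges cover $\R$.

If $r\ge2$, then $|K_i(u)-\gamma_iu_+^{r-1}|\le C(1+|u|)^{r-2}$ on $\R$ for some constant $C$. Consequently, uniformly on $[0,1]$ as $\eta\to0$,
$$\eta^{-3}K(p)\longrightarrow\sum_{i=0}^r(-1)^i\binom ri(p-c_i)_+^{r-1}.$$
The limit is a positive multiple of the density of a sum of $r$ independent variables uniform on $[0,c_1]$. It is thus continuous and positive on $[c_1,(c_{r-1}+c_r)/2]$. For small $\eta$, this interval contains all remaining values of $p$, and $K>0$ on it.

In either case $K\ge0$ for small $\eta$, so $Y<_n^-X$. Finally, \eqref{eq-end} shows that $K$ vanishes on $[c_r+\sigma_r,\infty)$, which is a neighborhood of $1$. By \eqref{eq-Delta},
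$$\mu^X_{1:k}-\mu^Y_{1:k}=k!\,K^{(n-1-k)}(1)=0,\qquad k=1,\dots,n-1 .$$
This proves (c). \qed

\end{document}
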